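# Finite Sample Moments of Control Function and Pretest Estimators of Nonlinear Causal Effect Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Small (2016) showed that the control function estimator of a nonlinear causal effect is two stage least squares with extra instruments built from the treatment. They proposed a Hausman pretest to decide whether to use these instruments. We ask how many finite moments the resulting estimators have. For a polynomial effect of degree $k\ge2$, with $L$ instruments and $n$ observations, we find the exact order of the tails without assuming normal or independent errors. Two stage least squares has moments of order below $L-k+1$. For the control function estimator the threshold is $L$ for the linear coefficient and $(n-1)/k$ for every nonlinear coefficient. The pretest estimator has the tails of the control function estimator when the test uses the two stage least squares residual variance, and the reverse also holds. In the quadratic model, the first of these versions estimates curvature with mean squared error $O\{1/(1+n\lambda^2)\}$, uniformly in the instrument strength $\lambda\ge0$ and the form of the confounding. We give a matching minimax lower bound.

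## 1. Introduction

When a treatment cannot be randomized, an instrumental variable offers a way to estimate its effect despite unmeasured confounding. If the effect is nonlinear in the dose, the analyst has two standard estimators to choose from. Two stage least squares (2SLS) replaces each function of the treatment by its prediction from the instruments. The control function (CF) method keeps these functions and adds the first stage residual to the outcome regression. It goes back at least to the modified nonlinear 2SLS estimator of Amemiya (1975).

Imbens and Wooldridge (2007) suggested that the CF estimator gives up robustness in exchange for precision. Guo and Small (2016) explained this by writing it as 2SLS with an augmented set of instruments, and combined the two estimators through a Hausman (1978) pretest. Their efficiency comparison is asymptotic, and their main simulation results are winsorized. This leaves open whether the mean squared errors of the estimators are finite.

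For linear models with normal errors the answer is classical. With $L$ instruments and $k$ endogenous regressors, 2SLS has moments exactly of order below $L-k+1$ (Mariano, 1972; Kinal, 1980; see also Davidson and MacKinnon, 2007). This fact has motivated modified estimators with more moments (Fuller, 1977; Chao et al., 2012), and it remains central to risk comparisons with weak instruments (Andrews and Mikusheva, 2026). The classical theorem does not cover our setting. A treatment and its square cannot be jointly normal, and the augmented instruments are themselves functions of the treatment. The analyses of Hausman pretests and related shrinkage by Guggenberger (2010) and Hansen (2017) are asymptotic.

The goal of this paper is to supply the finite sample theory. Table 1 lists the moment thresholds that we obtain.

| Estimator | Linear coefficient | Nonlinear coefficients |
|---|---|---|
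| 2SLS | $L-k+1$ | $L-k+1$ |
| Control function | $L$ | $(n-1)/k$ |
| Pretest, 2SLS residual variance | $L$ | $(n-1)/k$ |
| Pretest, CF residual variance | $L-k+1$ | $L-k+1$ |
| Pretest, separate variances | $L$ | at least $2L-k+2$ |

Table 1: Moments are finite below the stated order. Except for the last entry, they are infinite at and above it.

The third and fourth rows describe tests that are asymptotically equivalent under the null hypothesis with strong instruments. Yet in the simulation designs of Guo and Small, one gives a curvature estimate with 4,999 finite moments and the other gives an estimate with no mean. We also show that, in the quadratic model, the first version has the optimal order of mean squared error for curvature, including with weak or irrelevant instruments.

Section 2 describes the model and the estimators. Section 3 finds the tails of the CF and 2SLS estimators, and Section 4 finds those of the pretest estimator. Section 5 bounds the mean squared errors. Section 6 applies the results to the designs of Guo and Small. Sections 7 and 8 give a discussion and conclusion. Proofs are in the Appendix.

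## 2. Set up of model and description of estimators

### 2.1 Set up of model

Let $Y,x\in\mathbb R^n$ be the outcomes and treatments, and let $X=(x,x^2,\dots,x^k)$, where $k\ge2$ and powers are taken entrywise. The outcome model is

$$Y=D_0\gamma+X\beta+u. \tag{1}$$

The matrix $D_0$ has $d_0$ columns, consisting of the constant vector $\mathbf 1$ and the covariates. The instruments form an $n\times L$ matrix $H$, with $L\ge1$. Put $D=(D_0,H)$ and $d=d_0+L$.

We write $|\cdot|$ for Euclidean and operator norms and $\sigma_{\min}$ for the smallest singular value. The projection onto the columns of a matrix $A$ is $P_A$, and $M_A=I-P_A$.

We study contrasts $\ell^T\beta$ with $\ell\ne0$. The effect of raising the treatment by one unit has $\ell_1=1$. A difference between two such effects has $\ell_1=0$, as does each of $\beta_2,\dots,\beta_k$. We call a contrast with $\ell_1=0$ a *curvature contrast*.

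### 2.2 Description of the estimators

Both methods belong to one family, indexed by $0\le p\le\min(k,L)$.

**Algorithm 1** (Estimator with $p$ control functions)

1. Compute the first stage residuals $\hat e_j=M_Dx^j$ for $j=1,\dots,p$.
2. Regress $Y$ on $D_0,X,\hat e_1,\dots,\hat e_p$. Output the coefficients $\hat\beta^{(p)}$ on $X$.

The choice $p=0$ gives ordinary least squares, $p=1$ gives the CF estimator, and $p=k$ gives 2SLS (Guo and Small, 2016, Section 3.6).

### 2.3 Assumptions

In Sections 3 and 4, $n$ is fixed and probabilities are conditional on $D$.

**Assumption A** (*Design*) The rows of $D$ can be partitioned into at least $2k^2(d+k)$ blocks, each of rank $d$.

**Assumption B** (*Density*) The vector $(u,x)\in\mathbb R^{2n}$ has a density $f$ with $f(w)\le C(1+|w|)^{-2n-1}$. The density is bounded away from zero near some point of the form $(u_0\mathbf 1,x_0\mathbf 1)$.

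**Remark 1** For i.i.d. rows with a nonsingular second moment matrix, Assumption A holds almost surely for all large $n$. The instruments may be discrete. Assumption B holds for every positive continuous density with rapidly decreasing tails. It allows heteroskedasticity, dependence and a misspecified first stage, and it requires neither validity nor relevance of the instruments.

## 3. Tails of the control function and two stage least squares estimators

We say that a random variable $\xi$ has *tail index* $\alpha$ if there are positive constants $c,C$ such that

$$ct^{-\alpha}\le\Pr(|\xi|>t)\le Ct^{-\alpha}\quad\text{for all large }t.$$

For $q>0$, $E|\xi|^q$ is then finite if and only if $q<\alpha$.

**Theorem 1** *Under Assumptions A and B, the tail index of $\ell^T\hat\beta^{(p)}$ is*

$$\begin{cases}L-p+1&\text{if }(\ell_1,\dots,\ell_p)\ne0,\\ (n-1)/k&\text{otherwise.}\end{cases}$$

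**Proof** In Appendix B. ∎

Thus each additional control function costs one moment for the terms that have a control function. The tail index of the remaining terms is that of ordinary least squares.

**Remark 2** The CF estimator has $k-1$ augmented instruments. Counting them in Kinal's formula gives $(L+k-1)-k+1=L$. Theorem 1 shows that this count is right for the linear coefficient and far too small for curvature. The linear coefficient explodes when the fitted first stage is nearly flat. The tail index for curvature comes from the much rarer event that all $n$ treatments nearly coincide.

## 4. Tails of the pretest estimator

Suppose that $L\ge k$. Put $\nu=n-d_0-k$ and

$$V_p=\big(X^TM_{(D_0,\hat e_1,\dots,\hat e_p)}X\big)^{-1},\qquad s_p^2=\big|M_{D_0}(Y-X\hat\beta^{(p)})\big|^2/\nu .$$

Then $s_k^2V_k$ is the usual covariance estimate for 2SLS, and $s_1^2V_1$ is the same formula with the augmented instruments. Let $\Delta=\hat\beta^{(k)}-\hat\beta^{(1)}$ and $Q=\Delta^T(V_k-V_1)^-\Delta$, where the inverse is the Moore–Penrose inverse.

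The Hausman statistic needs an estimate of the error variance. There are three natural choices:

$$T_{\rm 2SLS}=\frac{Q}{s_k^2},\qquad T_{\rm CF}=\frac{Q}{s_1^2},\qquad T_{\rm sep}=\Delta^T(s_k^2V_k-s_1^2V_1)^-\Delta .$$

Fix a critical value $\kappa\in(0,\nu)$. The pretest estimator $\hat\beta^{\rm pre}$ equals 2SLS when the chosen statistic exceeds $\kappa$, and equals the CF estimator otherwise.

**Theorem 2** *Suppose that Assumptions A and B hold.*

*(a) With $T_{\rm 2SLS}$, the tail index of $\ell^T\hat\beta^{\rm pre}$ is $L$ if $\ell_1\ne0$ and $(n-1)/k$ if $\ell_1=0$.*

*(b) With $T_{\rm CF}$, the tail index is $L-k+1$ for every $\ell\ne0$.*

*(c) With $T_{\rm sep}$, the tail index is $L$ if $\ell_1\ne0$. If $\ell_1=0$, then $\Pr(|\ell^T\hat\beta^{\rm pre}|>t)=O(t^{-(2L-k+2)})$, so the variance is finite.*

**Proof** In Appendix B. ∎

The reason for (a) is that an extreme 2SLS estimate inflates its own residual variance, and the test then cannot reject. The pretest therefore truncates 2SLS automatically. It is known that the choice of variance affects the size and power of Hausman tests with weak instruments (Staiger and Stock, 1997). Theorem 2 shows that it can also decide whether the estimator has a mean.

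## 5. Mean squared error with instruments of any strength

A finite mean squared error can still be large, so we now bound it. In this section $D$ is random. Let $R_i$ be the $i$th row of $R=(D,X)$, written as a column.

**Assumption C** The triples $(D_i,x_i,u_i)$ are i.i.d., $E(D_iu_i)=0$, and the estimators are defined almost surely. There are constants $M,M_1,M_2,\dots$ such that, for all integers $q\ge1$, unit vectors $\theta$ and $\varepsilon>0$,

$$E|R_i|^q+E|u_i|^q\le M_q,\qquad \Pr(|\theta^TR_i|\le\varepsilon)\le M\varepsilon^{1/M}.$$

The last inequality is a small ball condition of the kind used by Mourtada (2022) for least squares. It does not require the instruments to be relevant. Write the population linear projection of $X$ on $D$ as

$$X=D_0\Gamma_0+H\Gamma+U. \tag{2}$$

Let $v$ be the first column of $U$, and put $\rho=E(u_iv_i)/E(v_i^2)$. In this section, $c$, $C$ and $n_0$ depend only on $d,k,\kappa$ and the constants in Assumption C.

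### 5.1 Setting where the augmented instruments are valid

**Theorem 3** *Suppose that Assumption C holds and that $E\{x_i^j(u_i-\rho v_i)\}=0$ for $1\le j\le k$. Then, for $n\ge n_0$ and $2\le j\le k$,*

$$E(\hat\beta^{(1)}_j-\beta_j)^2\le C/n .$$

**Proof** In Appendix C. ∎

The moment condition is condition (10) of Guo and Small, and follows from their control function assumptions. The bound holds even when $\Gamma=0$. The root-$n$ precision for curvature thus comes from the assumption on the confounding, and needs no help from the original instruments.

### 5.2 Setting where only the original instruments are valid

Let $k=2$ and $L\ge2$. Measure instrument strength by $\lambda=\sigma_{\min}(\Gamma)$, and let $\Gamma_1,\Gamma_2$ be the columns of $\Gamma$.

**Theorem 4** *(a) Under Assumption C, the pretest estimator based on $T_{\rm 2SLS}$ satisfies*

$$E(\hat\beta_2^{\rm pre}-\beta_2)^2\le\frac{C}{1+n\lambda^2}\qquad(n\ge n_0).$$

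*(b) Fix any law of $(D_i,x_i)$ allowed by Assumption C with $|\Gamma_2|\le M|\Gamma_1|$. There are two outcome models satisfying Assumption C, after a fixed enlargement of the $M_q$, such that every estimator of $\beta_2$ has mean squared error at least $c/(1+n\lambda^2)$ in one of them.*

**Proof** In Appendix C. ∎

The pretest attains the optimal order without knowing $\lambda$ or any bound on $\beta$. By comparison, the CF estimator can be inconsistent in this model, and under Assumptions A and B, 2SLS has infinite mean squared error when $L\le3$.

**Remark 3** Part (a) is special to the quadratic model. Appendix C gives an example with $k=L=3$ in which the mean squared error of the cubic coefficient tends to infinity with $n$.

## 6. Application to the simulation designs of Guo and Small

These designs have $k=L=2$ and $n=10{,}000$. Assumption A holds almost surely. All of their error laws, including the log-normal and absolute normal laws, have bounded and rapidly decreasing densities. Each density is positive and continuous on a quadrant extending to $(+\infty,+\infty)$, so Assumption B holds as well.

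Given the exogenous variables, 2SLS therefore has no mean. The CF estimate of the linear coefficient has a mean but no variance, and the CF estimate of the quadratic coefficient has tail index $4999.5$. The pretest estimate of the linear coefficient has infinite variance in all three versions.

In particular, the denominators of the unwinsorized error ratios in their Tables 4 and 5 have infinite population values. Their winsorized comparisons do not have this problem.

Their Gaussian design (26) also satisfies Assumption C, uniformly as the first stage coefficients range over any bounded set. Indeed, $\theta^TR_i$ is a nonzero polynomial of degree at most four in a Gaussian vector, and its second moment is bounded below by compactness. For any such polynomial $F$, $\Pr\{|F|\le\varepsilon(EF^2)^{1/2}\}\le C\varepsilon^{1/4}$ (Carbery and Wright, 2001).

## 7. Discussion

Our results concern polynomial effects. We have not determined the exact curvature index in Theorem 2(c). The constants in Theorems 1 and 2 depend on $n$, $D$ and $f$, and with strong instruments the heavy tails may be too remote to appear in a simulation. Assumption C excludes discrete instruments, although Theorems 1 and 2 allow them.

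The results also concern estimation only. They do not justify ordinary confidence intervals after a pretest, which can have poor coverage (Guggenberger, 2010).

## 8. Conclusion

Compared with 2SLS, the augmented instruments give the CF estimator $k-1$ more moments for its linear coefficient. They give its nonlinear coefficients as many moments as ordinary least squares. The pretest estimator keeps or loses these gains according to the residual variance used in the test. When the aim is to estimate curvature with small mean squared error, we suggest using the 2SLS residual variance in both covariance matrices.

## Appendix A. Preliminary lemmas

Let the columns of $Z$ be an orthonormal basis of $\operatorname{col}(M_{D_0}H)$. Define

$$\sigma=\sigma(x)=\sigma_{\min}(D,X),\qquad \Pi=Z^TX=(\pi_1,\dots,\pi_k),$$

and put $\Pi_p=(\pi_1,\dots,\pi_p)$ and $\tau_p=\sigma_{\min}(\Pi_p)$. Let $W_p$ be the span of the regressors in Algorithm 1 and let $P_p$ be the projection onto it.

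Write $b^{(p)}=\hat\beta^{(p)}-\beta=A_pu$. Then $V_p=A_pA_p^T$ and $A_k=(\Pi^T\Pi)^{-1}\Pi^TZ^T$. The vector $a=A_p^T\ell$ satisfies

$$\ell^Tb^{(p)}=a^Tu,\qquad a\in W_p,\qquad a^TX=\ell^T,\qquad a\perp D_0,\hat e_1,\dots,\hat e_p. \tag{3}$$

Let $\Pr_\square$ be the uniform law of $(u,x)$ on $[-1,1]^{2n}$, and put $N=k^2(d+k)$. In Appendices A and B, constants may depend on $n,k,D,\ell,\kappa$ and $f$. We often use the fact that a nonzero vector in $\operatorname{col}(D)$ has a nonzero entry in every block. In particular, the rows of $Z$ in each block span $\mathbb R^L$.

**Lemma 1** *If $\sigma>0$ and $\tau_p>0$, the regressors in Algorithm 1 are linearly independent, and*

$$\big|(b^{(p)}_{p+1},\dots,b^{(p)}_k)\big|\le\frac{|u|}{\sigma},\qquad |b^{(p)}|\le\frac{|u|}{\sigma}\Big(1+\frac{|D|}{\tau_p}\Big).$$

*For $p=0$, the first bound holds whenever $\sigma>0$.*

**Proof** Write $P_pu=D_0g+Xb+\sum_{j\le p}h_j\hat e_j$. Substituting $\hat e_j=x^j-P_Dx^j$ gives

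$$P_pu=Dg'+X\{b+(h,0)\},\qquad Z^TDg'=-\Pi_ph .$$

Both $|g'|$ and $|b+(h,0)|$ are at most $|u|/\sigma$. Hence $|h|\le|D||u|/(\sigma\tau_p)$, and the bounds follow. Taking $u=0$ gives linear independence. ∎

**Lemma 2** *If the rows of $D$ split into at least $N$ blocks of rank $d$, then $\Pr_\square(\sigma\le\varepsilon)\le C\varepsilon^{(n-1)/k}$.*

**Proof** *Step 1: scaling.* Write $x=x_0\mathbf 1+rw$, where $w$ lies in the unit sphere $\mathbb S$ of $\mathbf 1^\perp$. On the cube, $|x_0|\le1$ and $r\le\sqrt n$. Since $w^j=r^{-j}(x-x_0\mathbf 1)^j$ and $\mathbf 1$ is a column of $D$, we have $\sigma(x)\ge cr^k\sigma(w)$. The volume element is proportional to $r^{n-2}\,dx_0\,dr\,dw$, so

$$\Pr\nolimits_\square(\sigma\le\varepsilon)\le C\varepsilon^{(n-1)/k}\int_{\mathbb S}\sigma(w)^{-(n-1)/k}\,dw .$$

On the compact set $\mathcal K=\{|x_0|\le1,\ 1\le r\le2\}$, the quantities $\sigma(x)$ and $\sigma(w)$ are comparable. The integral is therefore finite if

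$$\operatorname{vol}\{x\in\mathcal K:\sigma(x)\le\varepsilon\}\le C\varepsilon^{n/k}. \tag{4}$$

*Step 2: orders of vanishing.* For a unit vector $\theta=(g,b)\in\mathbb R^{d+k}$, put $q_b(y)=\sum_{j=1}^kb_jy^j$ and $F_i(\theta,y)=(Dg)_i+q_b(y)$. Suppose that $x^*\in\mathcal K$ and $F_i(\theta^*,x_i^*)=0$ for all $i$. Then $b^*\ne0$, so $F_i(\theta^*,\cdot)$ vanishes at $x_i^*$ to some order $m_i\in\{1,\dots,k\}$.

We claim that at least $N$ indices have $m_i\le k-1$. This is clear if no $m_i$ equals $k$. Otherwise $q_{b^*}(y)=b_k^*(y-y_0)^k+\text{const}$ for some $y_0$, with $b_k^*\ne0$. Then $(x^*-y_0\mathbf 1)^k$ belongs to $\operatorname{col}(D)$. This vector is nonzero because $x^*$ is not constant. So every block contains an index with $x_i^*\ne y_0$, and $m_i=1$ at that index. This proves the claim.

*Step 3: covering.* Choose a neighborhood $\mathcal O$ of $\theta^*$ in the unit sphere and bounded open intervals $I_i\ni x_i^*$ on which $|\partial_y^{m_i}F_i|\ge c$. We use the sublevel set inequality: if $|F^{(m)}|\ge c$ on an interval, the subset where $|F|\le\varepsilon$ has length at most $C_m(\varepsilon/c)^{1/m}$ (Carbery, Christ and Wright, 1999).

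Apply it at each point of an $\varepsilon$-net of $\mathcal O$, which has $O(\varepsilon^{-(d+k-1)})$ points. The set of $x\in\prod_iI_i$ such that $\max_i|F_i(\theta,x_i)|\le\varepsilon$ for some $\theta\in\mathcal O$ then has volume $O(\varepsilon^\alpha)$, where

$$\alpha=\sum_i\frac1{m_i}-(d+k-1)\ge\frac nk+\frac{N}{k(k-1)}-(d+k-1)\ge\frac nk .$$

A pair $(\theta^*,x^*)$ at which some $F_i$ is nonzero has a neighborhood that contributes nothing for small $\varepsilon$. Finitely many neighborhoods of the two kinds cover the product of the unit sphere and $\mathcal K$. This proves (4). ∎

Now split the rows into two sets $I$ and $J$, each consisting of at least $N$ blocks. Let $1/\omega$ be the smallest singular value of the rows of $(D,X)$ in $I$. Then $\omega$ depends only on $x_I$. Since $(|I|-1)/k\ge dk(d+k)-1/k>4d$, Lemma 2 applied to these rows shows that, on the cube,

$$1/\sigma\le\omega,\qquad \omega\ge c,\qquad E_\square\,\omega^{4d}<\infty. \tag{5}$$

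**Lemma 3** *For $1\le p\le\min(k,L)$, $\Pr_\square(\tau_p\le\varepsilon\mid x_I)\le C\varepsilon^{L-p+1}$. If $L\ge k$ and $\tau_*=\sigma_{\min}(\pi_2,\dots,\pi_k)$, then*

$$\Pr\nolimits_\square(\tau_1\le\varepsilon,\ \tau_*\le\varepsilon\mid x_I)\le C\varepsilon^{2L-k+2}.$$

**Proof** We have $\Pi=\sum_iZ_i(x_i,\dots,x_i^k)$, where $Z_i\in\mathbb R^L$ is the $i$th row of $Z$. Van der Corput's inequality for polynomials states that $|\int_{-1}^1e^{\mathrm i q_b(y)}dy|\le C_k|b|^{-1/k}$ (Stein and Wainger, 2001).

For $\Xi\in\mathbb R^{L\times k}$, each block contains an index with $|Z_i^T\Xi|\ge c|\Xi|$. The conditional characteristic function of $\Pi$ at $\Xi$ is therefore at most $C(1+|\Xi|)^{-N/k}$ in modulus. This is integrable because $N/k>kL$. Hence $\Pi$ has a bounded conditional density on a bounded set, with bounds free of $x_I$.

A bounded set of $L\times p$ matrices $A$ with $\sigma_{\min}(A)\le\varepsilon$ is covered by $O(\varepsilon^{1-p})$ sets of the form $\{|Ab|\le C\varepsilon\}$, with $b$ in a net of the unit sphere. Each has volume $O(\varepsilon^L)$ within the bounded set. This gives the first bound. The second follows by multiplying the volumes for $\pi_1$ and for $(\pi_2,\dots,\pi_k)$. ∎

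By Lemmas 1–3 and rescaling of $x$, all the estimators are defined almost everywhere.

**Lemma 4** *Let $a=A_p^T\ell$ and let $t$ be large.*

*(i) For every $\ell\ne0$, $\Pr_\square(|a|\ge t)\ge ct^{-(n-1)/k}$.*

*(ii) If $(\ell_1,\dots,\ell_p)\ne0$, then $\Pr_\square(|a|\ge t)\ge ct^{-(L-p+1)}$. For $p\ge2$, this remains true after intersecting the event with $\{\sigma\ge c,\ \tau_1\ge c\}$.*

**Proof** (i) By (3),

$$a^T(x-x_0\mathbf 1)^k=\sum_{j=1}^k\ell_j\binom kj(-x_0)^{k-j}.$$

The right side is a nonzero polynomial in $x_0$, so it is bounded away from zero on some closed interval inside $(-1,1)$. If $|x-x_0\mathbf 1|\le r$ for some $x_0$ in that interval, then $|a|\ge cr^{-k}$. For small $r$, these $x$ have volume at least $cr^{n-1}$. Take $r$ to be a small multiple of $t^{-1/k}$.

(ii) We first construct a point $x^*$. Let it take distinct constant values $y_0,\dots,y_k$ on $k+1$ blocks. Choose its entries on one more block so that $Z^Tx^*=0$, with all remaining entries zero. Rescale $x^*$ into the interior of the cube.

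We have $\sigma(x^*)>0$. Indeed, if $Dg+q_b(x^*)=0$, then $Dg+q_b(y_l)\mathbf 1$ vanishes on the $l$th block and hence everywhere. So $q_b$ takes one value at $k+1$ points, which forces $b=0$ and $g=0$.

The map $x\mapsto\Pi$ is a submersion at $x^*$. Its partial derivatives on the $l$th block are $Z_i(1,2y_l,\dots,ky_l^{k-1})$, and these span $\mathbb R^{L\times k}$ by the Vandermonde determinant. Take a neighborhood of $x^*$ on which $\sigma\ge c$. The image of Lebesgue measure on this neighborhood has density bounded below on a ball around $\Pi(x^*)$. The center of this ball has first column zero.

Within the ball, let $\pi_2,\dots,\pi_k$ vary over a small open set on which $G=(\pi_2,\dots,\pi_p)$ has smallest singular value bounded below. Let

$$\pi_1=-Gh+e,\qquad e\perp\operatorname{col}(G),\qquad |e|\le\varepsilon .$$

Here $h$ ranges over a small ball near the origin of $\mathbb R^{p-1}$ on which $|h|$ and $|\ell^T(1,h,0)|$ are bounded below. For $p=1$, simply take $\pi_1=e$. These matrices have volume at least $c\varepsilon^{L-p+1}$. For each of them, (3) gives

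$$\ell^T(1,h,0)=a^TZ\,\Pi_p(1,h)=a^TZe,$$

so $|a|\ge c/\varepsilon$. For $p\ge2$ we also have $\tau_1=|\pi_1|\ge|Gh|\ge c$. Take $\varepsilon$ to be a small multiple of $1/t$. ∎

**Lemma 5** *We have $Q=|(P_k-P_1)u|^2$. Almost everywhere, each of the three test statistics has the form*

$$\sum_{j=2}^k\frac{Q_j}{S_j},\qquad Q_j\ge0,\qquad \sum_jQ_j=Q,\qquad S_j=\frac{|u-P_ku|^2}{\nu}+C_j(x,P_ku).$$

*Moreover, almost everywhere, $T_{\rm sep}\le T_{\rm 2SLS}$ whenever $s_k\ge s_1$.*

**Proof** Since $A_1=A_kP_1$, we have $\Delta=Bu$ and $V_k-V_1=BB^T$, where $B=A_k(P_k-P_1)$.

The map $B$ is injective on $W_k\cap W_1^\perp$, a space of dimension $k-1$. To see this, note that a vector of this space annihilated by $A_k$ has the form $M_DXh$. It is also orthogonal to $X$, so it is zero. The formula for $Q$ follows.

Choose $G$ with $GV_kG^T=I$ and $GV_1G^T=\operatorname{diag}(1,\mu_2,\dots,\mu_k)$, where $0<\mu_j<1$. Then $(G\Delta)_1=0$. Put $Q_j=(G\Delta)_j^2/(1-\mu_j)$. The three statistics correspond to

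$$S_j=s_k^2,\qquad S_j=s_1^2,\qquad S_j=\frac{s_k^2-\mu_js_1^2}{1-\mu_j}.$$

Each has the stated form because $\nu s_p^2-|u-P_ku|^2$ depends only on $x$ and $P_ku$.

The third representation requires $s_k^2V_k-s_1^2V_1$ to be invertible, that is, $s_k\ne s_1$ and every $S_j\ne0$. The latter holds almost everywhere by the form of $S_j$. The quadratic form $s_k^2-s_1^2$ is positive at nonzero $u\in W_k\cap W_1^\perp$, so it too is nonzero almost everywhere. Finally, $s_k\ge s_1$ implies $S_j\ge s_k^2$ in the third representation. ∎

**Lemma 6** *Let $b$ be the error vector of any of the estimators, including the pretest estimators. For any subvector $b_S$, a bound $\Pr_\square(|b_S|>t)=O(t^{-\alpha})$ implies the same bound under Assumption B. Lower bounds of order $t^{-\alpha}$ for $\ell^Tb$ also transfer, provided they hold for all $\ell\ne0$, or for all $\ell$ with $(\ell_1,\dots,\ell_p)\ne0$.*

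**Proof** Consider the map $(u,x)\mapsto(u_0\mathbf 1+\eta u,\ x_0\mathbf 1+\eta x)$ with $\eta>0$. It preserves the spaces $W_p$. It replaces the error polynomial $q_b(y)$ by $\eta\,q_b((y-x_0)/\eta)$, up to a constant. The estimated covariance matrices change by the corresponding congruence, so the test statistics are unchanged almost everywhere.

For $u_0=x_0=0$ and $\eta\ge1$, the coordinate $b_j$ is multiplied by $\eta^{1-j}\le1$. The volume of $\{|b_S|>t\}$ in $[-\eta,\eta]^{2n}$ is thus at most $C\eta^{2n}t^{-\alpha}$. Summing over dyadic shells with the bound on $f$ gives the upper bound.

For the lower bound, choose the map so that it sends the cube into the neighborhood where $f\ge c$. The induced linear map on error polynomials is invertible and preserves degrees. It therefore preserves both classes of contrasts. ∎

## Appendix B. Proofs of Theorems 1 and 2

By Lemma 6 we may work under $\Pr_\square$. We use the following *slab bound*. In any ball of radius $\delta$ in a subspace containing $a$, at least half of the volume satisfies $|a^Tu|\ge c\delta|a|$.

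**Proof** [Proof of Theorem 1] If $\ell_1=\dots=\ell_p=0$, the upper bound follows from Lemmas 1 and 2. Otherwise, Lemma 1 and (5) give $|b^{(p)}|\le C\omega/\tau_p$. By Lemma 3,

$$\Pr\nolimits_\square(|b^{(p)}|>t)\le Ct^{-(L-p+1)}E_\square\,\omega^{L-p+1},$$

and the expectation is finite by (5). The lower bounds follow from Lemma 4 by conditioning on $x$ and applying the slab bound to $a^Tu$. ∎

**Proof** [Proof of Theorem 2] *Upper bounds.* The definitions of $\sigma$ and $s_k$ give

$$\sigma|b^{(k)}|\le|M_{D_0}Xb^{(k)}|\le|u|+\sqrt\nu\,s_k. \tag{6}$$

If $T_{\rm 2SLS}>\kappa$, then $s_k^2<Q/\kappa\le|u|^2/\kappa$, so $|b^{(k)}|\le C/\sigma$. Lemma 2 controls the error on rejection, and Theorem 1 controls it on acceptance. This proves the upper bounds in (a).

The upper bound in (b) holds because both candidate estimators have tails $O(t^{-(L-k+1)})$.

For (c), Lemma 5 shows that rejection implies $s_k^2\le\max(s_1^2,Q/\kappa)$. Since $s_1\le C\omega/\tau_1$, (6) gives $|b^{(k)}|\le C\omega^2/\tau_1$ on rejection. Lemma 3 and (5) then give a tail $O(t^{-L})$.

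Next let $b_*=(b_2^{(k)},\dots,b_k^{(k)})$. Since $|\Pi b^{(k)}|\le|u|$, on rejection we have

$$\tau_*|b_*|\le|u|+\tau_1|b_1^{(k)}|\le C\omega^2 .$$

Thus $|b_*|\le C\omega^2/\max(\tau_1,\tau_*)$. By Lemma 3, its tail on rejection is at most $Ct^{-(2L-k+2)}E_\square\,\omega^{2(2L-k+2)}$. The expectation is finite because $2(2L-k+2)\le4L<4d$. Theorem 1 again controls the error on acceptance.

*Lower bounds in (a) and (c).* Fix $x$ and $w=P_ku$ with $|w|\le\delta\le1/2$. Let $u-w$ range over the ball of radius $1/2$ in $W_k^\perp$.

By Lemma 5, rejection requires $0<S_j<Q/\kappa\le\delta^2/\kappa$ for some $j$. This confines $|u-w|^2$ to $k-1$ intervals, each of length at most $\nu\delta^2/\kappa$. For a small $\delta$ that does not depend on $x$ or $w$, the test therefore accepts on at least half of that ball.

The CF error is $a^Tw$, where $a=A_1^T\ell\in W_k$. The slab bound in $W_k$ shows that the test accepts and $|\ell^Tb^{(1)}|\ge c|a|$ with conditional probability at least $c$ given $x$. Lemma 4 with $p=1$ gives the lower bounds.

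*Lower bound in (b).* Take $x$ in the event of Lemma 4(ii) with $p=k$. There $\sigma$ and $\tau_1$ are bounded below, so $|A_1|\le C$ by Lemma 1. Hence $\sqrt Q$ and $s_1$ are Lipschitz functions of $u$, uniformly over these $x$.

Choose $w\in W_k\cap W_1^\perp$ with $|w|=1/2$. At $u=w$ we have $Q=\nu s_1^2=1/4$, so $T_{\rm CF}=\nu>\kappa$. The test therefore rejects on a ball around $w$ whose radius does not depend on $x$. The slab bound with $a=A_k^T\ell$ and Lemma 4(ii) complete the proof. ∎

## Appendix C. Proofs of the results in Section 5

Call a nonnegative random variable *tame* if each of its moments is bounded for all sufficiently large $n$, uniformly under Assumption C. Sums and products of tame variables are tame. The letter $K$ denotes a tame variable that may change from line to line.

**Lemma 7** *The variables $\sqrt n/\sigma$, $|u|/\sqrt n$, $|X|/\sqrt n$, $|P_Du|$ and $|P_DU|$ are tame.*

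**Proof** Put $\tilde R_i=R_i/(1+|R_i|)$. If $|\theta^T\tilde R_i|\le\varepsilon$, then $|\theta^TR_i|\le\sqrt\varepsilon$ or $1+|R_i|>\varepsilon^{-1/2}$. This has probability at most $C\varepsilon^\alpha$ for some fixed $\alpha>0$.

Let $\sigma_m$ be the smallest singular value of the first $m$ rows of $R$. If $\sigma_m\le\varepsilon$, some point $\theta$ of an $\varepsilon$-net of the sphere has $|\theta^T\tilde R_i|\le2\varepsilon$ for all $i\le m$. So $\Pr(\sigma_m\le\varepsilon)\le C_m\varepsilon^{m\alpha-(d+k-1)}$. Given $q$, choose $m$ so that $E\sigma_m^{-q}\le C$.

Now $\sigma^2$ is at least a sum of $\lfloor n/m\rfloor$ copies of $\sigma_m^2$. Convexity gives $E\sigma^{-q}\le C\lfloor n/m\rfloor^{-q/2}$, so $\sqrt n/\sigma$ is tame. The next two variables are tame by the moment bounds.

The small ball condition bounds the eigenvalues of $E(R_iR_i^T)$ below. Hence $\Gamma_0$, $\Gamma$ and $\rho$ are bounded, and the rows of $U$ have bounded moments. Finally, $|P_Dw|\le|D^Tw|/\sigma$ for any $w$. Both $D^Tu$ and $D^TU$ are sums of centered i.i.d. terms, so by Rosenthal's inequality their norms divided by $\sqrt n$ are tame. ∎

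**Proof** [Proof of Theorem 3] Write $b_j^{(1)}=a^Tu$. By Lemma 1 and (3), $|a|\le1/\sigma$, $a\in\operatorname{col}(R)$ and $a\perp\hat e_1$. Put $e=u-\rho v$. Since $v=\hat e_1+P_Dv$,

$$|b_j^{(1)}|\le\frac{|P_Re|+|\rho||P_Dv|}{\sigma}\le\frac{|R^Te|}{\sigma^2}+\frac{|\rho||P_Dv|}{\sigma}.$$

By hypothesis $E(R_ie_i)=0$, so $|R^Te|/\sqrt n$ is tame. Hence $|b_j^{(1)}|\le K/\sqrt n$. ∎

**Proof** [Proof of Theorem 4] (a) Put $\tau=\sigma_{\min}(\Pi)$ and $m_p=(V_p)_{22}^{-1/2}$. Then $m_2$ is the distance from $\pi_2$ to $\operatorname{span}(\pi_1)$, so $m_2\ge\tau$. Also, $m_1$ is the distance from $x^2$ to

$$\operatorname{col}(D_0,x,\hat e_1)=\operatorname{col}(D_0)\oplus\operatorname{span}(Z\pi_1)\oplus\operatorname{span}(\hat e_1).$$

Thus $m_1\le|X|$ and $m_1^2-m_2^2=|M_{(D,x)}x^2|^2\ge\sigma^2$. The matrix $B$ in Lemma 5 has rank one, so $Q=\Delta_2^2/(m_2^{-2}-m_1^{-2})$. It follows that

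$$m_2|\Delta_2|\le\sqrt Q\le Km_2|\Delta_2|. \tag{7}$$

Since $|Z^Tu|\le|P_Du|$, the formula for $A_k$ and Lemmas 1 and 7 give

$$|b^{(2)}|\le K/\tau,\qquad |b_2^{(2)}|\le K/m_2,\qquad |b_2^{(1)}|\le K. \tag{8}$$

We show that $|\hat\beta_2^{\rm pre}-\beta_2|\le K/(1+\tau)$ in every case.

First suppose that $\tau\ge1$. On rejection, (8) gives the claim. On acceptance, $\sqrt Q\le\sqrt\kappa\,s_2$, and $s_2\le(|u|+|X||b^{(2)}|)/\sqrt\nu\le K$. By (7), $|\Delta_2|\le K/\tau$. So $|b_2^{(1)}|\le|b_2^{(2)}|+|\Delta_2|\le K/\tau$.

Now suppose that $\tau<1$. If the test accepts, or if $m_2\ge1$, the error is at most $K$ by (8). In the remaining case the test rejects and $m_2<1$. Then (7) and (8) give

$$\sqrt\kappa\,s_2<\sqrt Q\le Km_2\big(|b_2^{(2)}|+|b_2^{(1)}|\big)\le K,$$

and (6) gives $|b^{(2)}|\le K$. This proves the claim.

By (2), $\Pi=Z^TH\Gamma+Z^TU$, and $\sigma_{\min}(Z^TH)\ge\sigma$. Hence $\tau\ge\sigma\lambda-|P_DU|$, so $1+\sqrt n\lambda\le K(1+\tau)$. The error is therefore at most $K/(1+\sqrt n\lambda)$.

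(b) Put $\phi=\Gamma_1^T\Gamma_2/|\Gamma_1|^2$, with $\phi=0$ if $\Gamma_1=0$, and put $h=|\Gamma_2-\phi\Gamma_1|$. Then $|\phi|\le M$ and $h\le M|\Gamma_1|$. For $w\in\mathbb R^2$,

$$|\Gamma w|^2=(w_1+\phi w_2)^2|\Gamma_1|^2+w_2^2h^2\ge ch^2|w|^2 ,$$

so $h\le C\lambda$.

Let $\delta=(1+n\lambda^2)^{-1/2}$ and $\beta^*=\delta(-\phi,1)^T$. Let $\epsilon\sim N(0,I_n)$ be independent of $(D,x)$. Compare the models $Y=\epsilon$ and $Y=H\Gamma\beta^*+\epsilon$. The first is (1) with $\beta=0$. By (2), the second is (1) with $\beta=\beta^*$ and $u=\epsilon-U\beta^*$. In both, $E(D_iu_i)=0$ and the errors have bounded moments.

The Kullback–Leibler divergence between the models is $nE(H_i^T\Gamma\beta^*)^2/2\le Cn\delta^2h^2\le C$, and their values of $\beta_2$ differ by $\delta$. Any test between two laws with divergence at most $C$ has error probabilities summing to at least $e^{-C}/2$ (Tsybakov, 2009, Chapter 2). Every estimator therefore has mean squared error at least $c\delta^2$ in one of the two models. ∎

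**Proof** [Example for Remark 3] Let $z,z',v,\epsilon$ be independent standard normal variables. Take $D_0=\mathbf 1$, instruments $(z,z^2-1,z')$, treatment $x=z+v$ and error $u=v^2-1+\epsilon$. Assumption C holds by the Carbery–Wright inequality, and $\lambda=0$. Use the basis $(x,\ x^2-2,\ x^3-6x)$, which leaves the quadratic and cubic coefficients unchanged.

Let $G$ be the matrix of centered cross products of the instruments with this basis. Then $G\operatorname{diag}(n^{-1},n^{-1},n^{-1/2})$ converges in law to an upper triangular matrix with diagonal $(1,2,\zeta)$. Jointly, the centered cross products with $u$, divided by $\sqrt n$, converge to a normal vector with last entry $\zeta'$. Here $\zeta$ and $\zeta'$ are independent, centered and nondegenerate normal variables.

So the first two 2SLS errors are $O_p(n^{-1/2})$, and the third converges in law to $\zeta'/\zeta$. Also $(V_3)_{22}=O_p(1/n)$ and $s_3=O_p(1)$.

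The variable $x^2-2$ is uncorrelated with $x$, $x^3-6x$ and $v$. The CF error in the quadratic coefficient therefore tends to $E\{u(x^2-2)\}/8=1/4$. Since $Q\ge\Delta_2^2/(V_3)_{22}$, the test rejects with probability tending to one. The pretest error in the cubic coefficient thus has a Cauchy limit, and Fatou's lemma shows that its mean squared error tends to infinity. ∎
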